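# Sharp Conditions for Convergence of the String-Averaging Algorithm with a Compact Operator and Strings of Unbounded Length

Claude

*Autonomous unpublished manuscript*

We study string-averaging in a Banach space for continuous, uniformly strongly quasi-nonexpansive operators with a common fixed point, one of which has a boundedly compact range. The family is finite, or countable with a local separation property, and each operator receives infinite total weight. A. J. Zaslavski proved convergence under bounds on the positions of the operators in the strings. We determine exactly which distributions of the first position of the compact operator guarantee norm convergence in all Banach spaces. Either the positions below a fixed bound carry infinite total weight, or the weight of the strings containing this operator has upper limit one. For nonexpansive operators the second alternative becomes a positive upper limit. Necessity is shown by examples with three operators. We also characterize the spaces in which no condition on positions is needed, provided that the compact operator has a finite-dimensional fixed point set or the space is strictly convex.

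Keywords: Banach space, compact operator, fixed point, quasi-nonexpansive mapping, string-averaging, strongly extreme point.

2020 Mathematics Subject Classification: 46B20, 47H09, 47H10.

## 1. Introduction

Many problems of nonlinear analysis and optimization ask for a point fixed by every operator of a given family. When the operators are projections, this is the convex feasibility problem. The string-averaging algorithm of Y. Censor, T. Elfving and G. T. Herman [4] applies several finite compositions of the operators, called strings, to the current iterate and takes a convex combination of the results. In infinite dimensions norm convergence can fail even for two projections [7]. A classical remedy is to assume that one operator is compact.

R. E. Bruck [3] studied products, without averaging, of finitely many quasi-nonexpansive mappings of a metric space. In particular, he proved norm convergence for projections on finitely many intersecting closed convex sets in a Hilbert space, one of them compact, applied in any order in which each occurs infinitely often. For finite-dimensional spaces see also [1, 6].

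T. Y. Kong, H. Pajoohesh and G. T. Herman [8] considered string-averaging of projections in a Euclidean space. Their third convergence theorem allows arbitrary strings if each set receives infinite total weight and the family has a separation property, which every finite family has. Other Hilbert space results with variable weights or infinitely many operators can be found in [2, 11].

Recently A. J. Zaslavski [12] proved convergence in an arbitrary normed space for a countable family of quasi-nonexpansive operators, one of which is compact. His theorems count an operator only if it occurs at a bounded position in a string. The results of [3, 8] suggest that this restriction should be superfluous for finite families. In this paper we show that it is not. In $\ell_1$, in $C[0,1]$, and in $\ell_2$ with suitable norms arbitrarily close to the usual one, the iteration

$$x_{k+1}=\tfrac12P_1P_2^{N_k}(x_k)+\tfrac12P_3^{N_k}(x_k) \tag{1}$$

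can diverge for any prescribed sequence $N_k\to\infty$. Here $P_1$ is compact and the operators satisfy all the assumptions of [12].

We also find exactly how far the restriction can be relaxed for finite families. Assume that each operator receives infinite total weight, and let $b_k$ be the weight at iteration $k$ of the strings containing the compact operator. No bound on the positions of the other operators is needed. If the compact operator receives infinite total weight at bounded positions, the iterates converge. Otherwise, the distribution of its first position guarantees convergence in all Banach spaces

- for quasi-nonexpansive operators, if and only if $\limsup b_k=1$;
- for nonexpansive operators, if and only if $\limsup b_k>0$;
- for affine operators, always.

In all three cases the operators are subject to the assumptions of [12], which we recall below. The examples are made possible by a geometric property of the unit ball, which we identify in Section 6.

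## 2. Preliminaries

Let $(X,\|\cdot\|)$ be a real Banach space. We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, $\rho(x,D)$ for the distance from $x$ to a set $D$, and $\mathrm{Fix}(S)$ for the fixed point set of a mapping $S$.

A unit vector $y$ is *strongly extreme* if $\max\{\|y+h_n\|,\|y-h_n\|\}\to1$ implies $h_n\to0$ (see [9]). It is a point of compact local uniform rotundity, or a *CLUR point*, if every sequence of unit vectors $e_n$ with $\|y+e_n\|\to2$ has a convergent subsequence (compare [10]).

Let $I=\{1,\dots,m\}$ or $I=\{1,2,\dots\}$. Let $P_i:X\to X$, $i\in I$, be continuous mappings such that

$$\|P_i(x)-z\|\le\|x-z\|\quad\text{for all } i\in I,\ x\in X,\ z\in\mathrm{Fix}(P_i), \tag{2}$$

the set $F=\bigcap_{i\in I}\mathrm{Fix}(P_i)$ is nonempty, and

$$cl(P_1(X))\cap B(0,r)\ \text{ is compact for all } r>0. \tag{3}$$

We call the family *admissible* if it also has the following two properties.

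**(A)** Given $M,\gamma>0$, there is $\delta>0$ such that $\|P_i(x)-z\|\le\|x-z\|-\delta$ whenever $i\in I$, $x,z\in B(0,M)$, $P_i(z)=z$ and $\|x-P_i(x)\|\ge\gamma$.

**(U)** Given $u\in X$, there are $r,\gamma>0$ such that $\|x-P_i(x)\|\ge\gamma$ whenever $x\in B(u,r)$ and $P_i(u)\ne u$.

Apart from (U), these are the assumptions of [12]. By continuity, (U) holds for every finite family. For projections it is the condition UASC of [8]. It cannot be omitted from Theorem 3.1 below, even in the plane; see [5, Example 4.1] and [8, Section 2.1].

Let $\Omega$ be the set of *index vectors* $t=(t_1,\dots,t_q)$ with $q\geq1$ and entries in $I$, and put $P[t]=P_{t_q}\cdots P_{t_1}$. We write $i\in t$ if $i$ is an entry of $t$. Let $\mathcal M$ be the set of finitely supported probability distributions on $\Omega$. For $w\in\mathcal M$ put

$$P_w(x)=\sum_{t\in\Omega}w(t)P[t](x).$$

An *orbit* of $\{w_k\}_{k=0}^\infty\subset\mathcal M$ is a sequence $\{x_k\}_{k=0}^\infty\subset X$ for which the errors

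$$\Delta_k=\|x_{k+1}-P_{w_k}(x_k)\|$$

are summable. It is *exact* if all of them vanish. We consider weights satisfying

**(W)** $\sum_{k=0}^\infty w_k(\{t:\ i\in t\})=\infty$ for each $i\in I$.

Let $d(t)$ be the first position of the index $1$ in $t$, with $d(t)=\infty$ if $1\notin t$. A *profile* is a sequence $\{\mu_k\}_{k=0}^\infty$ of finitely supported probability distributions on $\{1,2,\dots\}\cup\{\infty\}$. The profile of $\{w_k\}$ is given by $\mu_k(d)=w_k(\{t:\ d(t)=d\})$. For any profile set

$$b_k(d)=\sum_{j=1}^d\mu_k(j),\qquad b_k=1-\mu_k(\infty).$$

The hypotheses of [12, Theorem 3.1] imply both (W) and the following condition.

**(D)** $\sum_{k=0}^\infty b_k(d)=\infty$ for some natural number $d$.

In Lemmas 2.1–2.3 the family is admissible. For $z\in F$ define the *loss*

$$\ell_z(x,t)=\|x-z\|-\|P[t](x)-z\|.$$

It is the sum of the nonnegative losses of the individual steps of the string. For $u\in X$ let $\Omega(u)$ consist of all $t$ having an entry $i$ with $P_i(u)\neq u$. By (2),

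$$\|P[t](x)-u\|\le\|x-u\|\quad\text{if } t\notin\Omega(u). \tag{4}$$

The idea of separating the operators which fix a cluster point from those which do not is classical; compare [1, 3, 6, 8].

**Lemma 2.1.** *Let $z\in F$ and $u\in X$. There are $r,\delta>0$ such that $\ell_z(x,t)\ge\delta$ for all $x\in B(u,r)$ and $t\in\Omega(u)$.*

**Proof.** Take $r,\gamma$ from (U). The first operator of the string which does not fix $u$ is applied at a point of $B(u,r)$, so it moves that point by at least $\gamma$. Apply (A) with $M=\|u\|+r+\|z\|$. □

**Lemma 2.2.** *Let $z\in F$, let $\{y_n\}$ be bounded, and let $t^n\in\Omega$ satisfy $1\in t^n$ and $\ell_z(y_n,t^n)\to0$. Then a subsequence of $\{P[t^n](y_n)\}$ converges to some $u\in\mathrm{Fix}(P_1)$. If $\sup_n d(t^n)<\infty$, then $y_n\to u$ along the same subsequence.*

**Proof.** All intermediate points of these strings lie in a bounded set. By (A), the length of the longest step of the $n$-th string tends to zero. Let $s^n$ be the part of $t^n$ beginning with the first $1$, and let $p_n$ be the point to which this part is applied. Then $\|p_n-P_1(p_n)\|\to0$. By (3) and continuity we may assume that $p_n\to u\in\mathrm{Fix}(P_1)$.

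Since $\ell_z(p_n,s^n)\to0$, Lemma 2.1 gives $s^n\notin\Omega(u)$ for large $n$. By (4),

$$\|P[t^n](y_n)-u\|\le\|p_n-u\|\to0.$$

If $d(t^n)$ is bounded, then $p_n$ is reached from $y_n$ in a bounded number of steps, so $\|y_n-p_n\|\to0$. □

Let $\{x_k\}$ be an orbit and $z\in F$. By the convexity of the norm,

$$0\le L_k:=\sum_t w_k(t)\ell_z(x_k,t)\le\|x_k-z\|-\|x_{k+1}-z\|+\Delta_k.$$

Consequently

$$R(z):=\lim_{k\to\infty}\|x_k-z\|\ \text{ exists},\qquad \sum_{k=0}^\infty L_k<\infty. \tag{5}$$

**Lemma 2.3.** *Let (W) hold, let $\{x_k\}$ be an orbit, $z\in F$, $u\in X$ and $c=\liminf_k\|x_k-u\|$. Assume that either*

(i) *$c=0$, or*

(ii) *all $P_i$ are nonexpansive and $c=R(z)-\|u-z\|$.*

*Then $u\in F$ and $R(u)=c$. In particular, an orbit with a cluster point converges to a point of $F$.*

**Proof.** We claim that there are $\eta,\delta>0$ such that for all large $k$,

$$\|x_k-u\|\le c+\eta\ \text{ and }\ t\in\Omega(u)\quad\text{imply}\quad\ell_z(x_k,t)\ge\delta. \tag{6}$$

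In case (i) this is Lemma 2.1. In case (ii), Lemma 2.1 with $x=u$ gives $\delta>0$ such that $\|P_i(u)-z\|\le\|u-z\|-3\delta$ whenever $P_i(u)\ne u$. Put $\eta=\delta$. Let $P_i$ be the first operator of the string which does not fix $u$. It is applied at a point $p$ with $\|p-u\|\le c+\eta$, so

$$\|P[t](x_k)-z\|\le\|P_i(p)-z\|\le\|p-u\|+\|P_i(u)-z\|\le R(z)-2\delta.$$

Since $\|x_k-z\|\ge R(z)-\delta$ for large $k$, (6) follows.

Every $t$ satisfies $\|P[t](x_k)-u\|\le\|x_k-u\|+2\|u-z\|$. Hence, if $k$ is large and $\|x_k-u\|\le c+\eta$, then (4) and (6) give

$$w_k(\Omega(u))\le L_k/\delta,\qquad \|x_{k+1}-u\|\le\|x_k-u\|+2\|u-z\|L_k/\delta+\Delta_k. \tag{7}$$

Choose a large $n$ such that $\|x_n-u\|<c+\eta/2$ and

$$\sum_{k\ge n}(2\|u-z\|L_k/\delta+\Delta_k)<\eta/2.$$

By induction, (7) holds for all $k\ge n$. Thus $\sum_kw_k(\Omega(u))<\infty$, and (W) implies $u\in F$. By (5), $R(u)$ exists and equals $c$. □

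The next two lemmas are used in the examples.

**Lemma 2.4.** *Let a profile fail (D), and let $k_0\ge0$. There is $k_1\ge k_0$ such that, after $\mu_k$ is replaced by the unit mass at $\infty$ for all $k<k_1$, some natural numbers $N_k$ satisfy*

$$N_k\to\infty,\qquad\sum_{k=0}^\infty b_k(N_k)\le1/4. \tag{8}$$

**Proof.** Choose $k_0\le k_1<k_2<\cdots$ with $\sum_{k\ge k_d}b_k(d)\le2^{-d-2}$ for $d\geq 1$. Put $N_k=d$ for $k_d\le k<k_{d+1}$, and $N_k=1$ for $k<k_1$. □

**Lemma 2.5.** *Let $Q:X\to X$ be continuous and satisfy (2) and (A), with $K=\mathrm{Fix}(Q)\ne\emptyset$. Let $\{p_n\}_{n=1}^\infty\subset X\setminus K$ be a bounded sequence of distinct points with no cluster point outside $K$. Assume that $p_n'\in X$ and $\lambda_n>0$ satisfy $\|p_n'-p_n\|\to0$ and*

$$\|p_n'-z\|\le\|p_n-z\|-\lambda_n\quad\text{for all } z\in K.$$

*Then there is a continuous $P:X\to X$ satisfying (2) and (A) such that $\mathrm{Fix}(P)=K$ and $P(p_n)=p_n'$ for all $n$.*

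**Proof.** Choose $0<r_n\le\min\{\lambda_n/2,1/n\}$ smaller than one third of the distance from $p_n$ to $K\cup\{p_j:\ j\ne n\}$. The balls $B(p_n,r_n)$ are disjoint and do not meet $K$. Every point outside $K$ has a neighborhood meeting only finitely many of them. Put $P=Q$ outside the balls and

$$P(x)=\tau p_n'+(1-\tau)Q(x),\qquad\tau=1-\|x-p_n\|/r_n,$$

for $x\in B(p_n,r_n)$. For such $x$ and all $z\in K$,

$$\|x-z\|-\|P(x)-z\|\ge\tau\lambda_n/2+(1-\tau)(\|x-z\|-\|Q(x)-z\|)>0. \tag{9}$$

Therefore $\mathrm{Fix}(P)=K$ and (2) holds. The mapping $P$ is continuous outside $K$ by construction, and at points of $K$ by (2).

It remains to check (A) on the balls. Let $C$ bound $\|x-p_n'\|$ and $\|x-Q(x)\|$ for all $n$ and $x\in B(p_n,r_n)$. If $\|x-P(x)\|\ge\gamma$, then

$$\tau\|x-p_n'\|\ge\gamma/2\quad\text{or}\quad(1-\tau)\|x-Q(x)\|\ge\gamma/2.$$

In the first case $\tau\ge\gamma/(2C)$, and $n$ lies in a finite set depending only on $\gamma$. In the second case $1-\tau\ge\gamma/(2C)$, and (A) applies to $Q$ with $\gamma/2$. In both cases, for $x,z\in B(0,M)$, the middle expression in (9) has a positive lower bound depending only on $M$ and $\gamma$. □

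The paper has four main results. Theorem 3.1 gives sufficient conditions for convergence. Theorems 4.1 and 5.1 show that its conditions on the profile are necessary for quasi-nonexpansive and nonexpansive operators, respectively. Theorem 6.1 concerns the spaces in which (W) alone suffices. Unlike [12], we assume (U) for infinite families and do not assert a uniform bound on the number of iterations.

## 3. The first result

**Theorem 3.1.** *Let $\{P_i\}_{i\in I}$ be an admissible family in a Banach space and let $\{w_k\}\subset\mathcal M$ satisfy (W). Assume one of the following conditions:*

(a) *(D) holds;*

(b) *$\limsup_k b_k=1$;*

(c) *all $P_i$ are nonexpansive and $\limsup_k b_k>0$;*

(d) *all $P_i$ are affine;*

(e) *$(u-z)/\|u-z\|$ is a CLUR point for all distinct $u,z\in\mathrm{Fix}(P_1)$.*

*Then every orbit converges in norm to a point of $F$.*

**Proof.** Let $\{x_k\}$ be an orbit. The function $R$ is continuous on $F$, and $R(z)\ge\|z\|-\sup_k\|x_k\|$. By (3), closed bounded subsets of $F$ are compact. Hence $R$ attains its minimum at some $z\in F$. Put $r=R(z)$. If $r=0$, there is nothing to prove. Assume that $r>0$. By Lemma 2.3 the orbit then has no cluster point. We derive a contradiction in each case.

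Assume (a). By (D) and (5), there are $k_n\to\infty$ and $t^n\in\Omega$ such that $d(t^n)\le d$ and $\ell_z(x_{k_n},t^n)\to0$. Lemma 2.2 gives a cluster point, a contradiction.

Assume (b) or (c). Set

$$G_k=\{t:\ w_k(t)>0,\ 1\in t,\ \ell_z(x_k,t)\le L_k^{1/2}\},$$

$$g_k=w_k(G_k),\qquad v_k=\sum_{t\in G_k}w_k(t)(P[t](x_k)-z).$$

Then $b_k-L_k^{1/2}\le g_k\le b_k$ and

$$\|v_k\|\le g_k\|x_k-z\|,\qquad\|x_{k+1}-z-v_k\|\le(1-g_k)\|x_k-z\|+\Delta_k. \tag{10}$$

The set $K=\mathrm{Fix}(P_1)\cap B(z,\sup_k\|x_k-z\|)$ is compact and contains $z$. By Lemma 2.2, $\rho(P[t](x_k),K)\to0$ uniformly over $t\in G_k$. Thus the distance from $v_k$ to the closed convex hull of $K-z$ tends to zero. This hull is compact because $X$ is complete. Along a subsequence we therefore have

$$g_k\to g:=\limsup_k b_k,\qquad v_k\to v.$$

Put $u=z+v$. The triangle inequality and (10) give

$$r-\|v\|\le\liminf_k\|x_k-u\|\le(1-g)r\le r-\|v\|. \tag{11}$$

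In case (b), $g=1$ and $u$ is a cluster point. In case (c), (11) and Lemma 2.3(ii) give $u\in F$ and $R(u)=(1-g)r<r$. Both conclusions are impossible.

Assume (d). An affine mapping which has a fixed point and satisfies (2) is nonexpansive. Since affine mappings preserve convex combinations,

$$P_{w_{l-1}}\cdots P_{w_k}=P_w\quad\text{for } l>k,$$

where $w$ is the distribution of the concatenation of independent index vectors with distributions $w_k,\dots,w_{l-1}$. By (W), for each $i\in I$,

$$w(\{t:\ i\notin t\})=\prod_{j=k}^{l-1}\bigl(1-w_j(\{t:\ i\in t\})\bigr)\to0\quad\text{as } l\to\infty.$$

Divide the iterations into consecutive blocks so that, in the $n$-th block, this quantity is at most $2^{-n}$ for all $i\in I$ with $i\le n$. The resulting weights satisfy (W) and (b). By nonexpansiveness, the iterates at the ends of the blocks form an orbit for these weights. By case (b) they converge, a contradiction.

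Assume (e). Choose linear functionals $f_k$ of norm one with $f_k(x_{k+1}-z)=\|x_{k+1}-z\|$, and set

$$h_k(t)=\|x_k-z\|-f_k(P[t](x_k)-z)\ge\ell_z(x_k,t).$$

We have

$$\sum_tw_k(t)h_k(t)\le\|x_k-z\|-\|x_{k+1}-z\|+\Delta_k,$$

so the left-hand sides are summable. Since $\sum_kb_k=\infty$, there are $k_n\to\infty$ and $t^n$ containing $1$ such that $h_{k_n}(t^n)\to0$. By Lemma 2.2 we may assume that $P[t^n](x_{k_n})\to u\in\mathrm{Fix}(P_1)$. Then $\|u-z\|=r$ and $f_{k_n}(u-z)\to r$. Hence

$$\left\|\frac{u-z}{r}+\frac{x_{k_n+1}-z}{\|x_{k_n+1}-z\|}\right\|\to2.$$

By (e) the orbit has a cluster point. This contradiction completes the proof. □

## 4. The second result

**Theorem 4.1.** *Assume that the unit sphere of the Banach space $X$ contains a strongly extreme point which is not a CLUR point. Let $\{\mu_k\}$ be a profile which fails (D) and satisfies*

$$\sum_{k=0}^\infty b_k=\infty,\qquad\limsup_{k\to\infty}b_k<1.$$

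*Then there exist an admissible family $\{P_1,P_2,P_3\}$, for which $F=\{0\}$ and $P_1(X)$ is a segment, and weights $\{w_k\}$ satisfying (W), whose profile equals $\mu_k$ for all large $k$, such that some exact orbit is bounded away from $F$ and has no convergent subsequence.*

**Proof.** By Lemma 2.4 we may assume that (8) holds and that $b_k\le1-\theta$ for all $k$, where $\theta\in(0,1]$. For each finite $d$, let $w_k$ give weight $\mu_k(d)$ to the vector $(2,\dots,2,1)$ of length $d$. Let it give weight $1-b_k$ to the vector $(3,\dots,3)$ of length $N_k$. The indices $1,2,3$ receive weights $b_k$, $b_k-b_k(1)$ and $1-b_k$, respectively. Thus (W) holds.

*Step 1. The compact operator.* Let $y$ be a strongly extreme point which is not a CLUR point. Put $K=\{sy:\ 0\le s\le1\}$ and

$$\pi(x)=\frac{1+\|x\|-\|x-y\|}{2},\qquad g(x)=\frac{\|x\|+\|x-y\|-1}{2},\qquad P_1(x)=\pi(x)y.$$

Then $0\le\pi\le1$, $g\ge0$, and $P_1$ is a continuous retraction onto $K$. For $s\in[0,1]$,

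$$\|x-sy\|\ge\max\{\|x\|-s,\ \|x-y\|-(1-s)\}=|\pi(x)-s|+g(x). \tag{12}$$

The vector $h=x-P_1(x)$ satisfies

$$\|y+h\|\le\|x\|+1-\pi(x)=1+g(x),\qquad\|y-h\|\le\|y-x\|+\pi(x)=1+g(x).$$

Since $y$ is strongly extreme,

$$\omega(\gamma):=\inf\{g(x):\ \|x-P_1(x)\|\ge\gamma\}>0\quad\text{for all }\gamma>0. \tag{13}$$

By (12) and (13), $P_1$ satisfies (2) and (A). It clearly satisfies (3).

*Step 2. The directions.* There is a sequence of unit vectors $\tilde e_n$ with no convergent subsequence such that $\|y+\tilde e_n\|\to2$. It is bounded but not totally bounded. Hence there is $c\in(0,1]$ such that every finite-dimensional subspace is at distance at least $c$ from some term. The same then holds for infinitely many terms, since finitely many terms can be added to the subspace.

Choose numbers $\kappa_k$ with

$$0<\kappa_k<\omega\Bigl(\frac{c\theta}{4N_k}\Bigr),\qquad\sum_{k=0}^\infty\kappa_k\le1/4. \tag{14}$$

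Select terms $e_0,e_1,\dots$ of the sequence so that, with $V_k=\mathrm{span}\{y,e_0,\dots,e_{k-1}\}$,

$$\rho(e_k,V_k)\ge c,\qquad\|y+e_k\|\ge2-\frac{\kappa_k}{2N_k}. \tag{15}$$

A norming functional of $y+e_k$ is at least $1-\kappa_k/(2N_k)$ at both $y$ and $e_k$. Therefore

$$\Bigl(1-\frac{\kappa_k}{2N_k}\Bigr)(\alpha+\beta)\le\|\alpha y+\beta e_k\|\le\alpha+\beta\quad\text{for all }\alpha,\beta\ge0. \tag{16}$$

*Step 3. The iterates.* We construct $x_k=\alpha_ky+\beta_ke_k$ such that

$$\alpha_k\ge0,\qquad\beta_k\ge\theta/4,\qquad1/2\le m_k:=\alpha_k+\beta_k\le1. \tag{17}$$

Put $x_0=e_0$. Given $x_k$, set $\sigma_k=(1-\kappa_k)m_k\ge3/8$ and

$$p_{k,j}=(1-j/N_k)x_k+(j/N_k)\sigma_ky,\qquad0\le j\le N_k.$$

For $j>N_k$ put $p_{k,j}=\sigma_ky$. Define

$$x_{k+1}=\sum_{d<\infty}\mu_k(d)P_1(p_{k,d-1})+(1-b_k)\sigma_ke_{k+1}. \tag{18}$$

Then $\alpha_{k+1}\ge0$ and $\beta_{k+1}\ge\theta/4$. We have $0\le\pi(p_{k,j})\le\|p_{k,j}\|\le m_k$ for all $j$, and $\pi(p_{k,j})=\sigma_k$ for $j\ge N_k$. Hence

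$$m_k\ge m_{k+1}\ge(1-b_k(N_k))\sigma_k\ge m_k-b_k(N_k)-\kappa_k.$$

Since $m_0=1$, (8) and (14) show that (17) holds for all $k$. By (15),

$$\|x_k\|\ge c\theta/4,\qquad\|x_k-x_l\|\ge c\theta/4\quad\text{for } l<k. \tag{19}$$

It remains to find $P_2$ and $P_3$ which make (18) an exact orbit.

*Step 4. The operator $P_2$.* Let $0\le j<N_k$ and $p=p_{k,j}$. The coefficients of $y$ and $e_k$ in $p$ are nonnegative, and their sum lies in $[\sigma_k+\kappa_km_k/N_k,\ m_k]$. By (16),

$$0<\|p\|-\sigma_k\le\kappa_k.$$

Also $\|p-P_1(p)\|\ge\rho(p,V_k)\ge c\theta/(4N_k)$, so $g(p)>\kappa_k$ by (14). Since $\pi(p)=\|p\|-g(p)$, it follows that

$$\lambda:=g(p)-|\pi(p)-\sigma_k|>0.$$

By (12), $\|\sigma_ky-z\|\le\|p-z\|-\lambda$ for all $z\in K$. As $p_{k,j+1}=p+(\sigma_ky-p)/(N_k-j)$, the convexity of the norm gives

$$\|p_{k,j+1}-z\|\le\|p_{k,j}-z\|-\lambda/(N_k-j),\qquad z\in K.$$

Moreover, $\|p_{k,j+1}-p_{k,j}\|\le2/N_k\to0$.

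The points $p_{k,j}$ with $j<N_k$ are distinct and lie outside $K$, because $y,e_0,e_1,\dots$ are linearly independent. Suppose that a sequence of them, with strictly increasing $k$, converges. By (15), the distance of each term from the preceding one is at least $c$ times its coefficient of $e_k$. These coefficients therefore tend to zero, and the limit lies in $K$.

Lemma 2.5 with $Q=P_1$ now gives a continuous $P_2$ satisfying (2) and (A) such that

$$\mathrm{Fix}(P_2)=K,\qquad P_2^j(x_k)=p_{k,j}\quad\text{for all } j,k\ge0. \tag{20}$$

*Step 5. The operator $P_3$.* For $s\in[0,1]$ let $u_k(s)=(1-s)x_k+se_{k+1}$. Then $\|u_k(s)\|\le1$ and, by (15) and (17),

$$\rho(u_k(s),V_k)\ge\max\{cs,\ c(1-s)\theta/4-s\}\ge c_1:=c^2\theta/16. \tag{21}$$

For the last inequality, consider separately $s\ge c\theta/16$ and $s<c\theta/16$. Define

$$q_{k,j}=\bigl((1-j/N_k)\|x_k\|+(j/N_k)\sigma_k\bigr)\frac{u_k(j/N_k)}{\|u_k(j/N_k)\|},\qquad0\le j\le N_k.$$

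Thus $q_{k,0}=x_k$ and $q_{k,N_k}=\sigma_ke_{k+1}$. By Step 4, $\|x_k\|>\sigma_k$, so $\|q_{k,j}\|$ strictly decreases in $j$. By (21),

$$\|q_{k,j+1}-q_{k,j}\|\le(1+4/c_1)/N_k\to0.$$

The points $q_{k,j}$ with $j<N_k$ are distinct. Indeed, $k$ is the least index for which the coefficient of $e_k$ is nonzero, and the norm then determines $j$. They have no cluster point, since $\rho(q_{k,j},V_k)\ge c_1/4$, whereas $q_{l,i}\in V_k$ for $l\le k-2$.

Lemma 2.5 with $Q=0$ gives a continuous $P_3$ satisfying (2) and (A) such that

$$\mathrm{Fix}(P_3)=\{0\},\qquad P_3^{N_k}(x_k)=\sigma_ke_{k+1}. \tag{22}$$

The family $\{P_1,P_2,P_3\}$ is admissible and $F=\{0\}$. By (18), (20) and (22), $x_{k+1}=P_{w_k}(x_k)$. Together with (19) this proves the theorem. □

**Corollary 4.2.** *Let $X$ be as in Theorem 4.1 and let $N_k$ be any natural numbers tending to infinity. Then there is an admissible family $\{P_1,P_2,P_3\}$ with $F=\{0\}$ for which some sequence generated by (1) is bounded away from $F$ and has no convergent subsequence.*

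**Proof.** Use the construction above with $\mu_k(N_k+1)=\mu_k(\infty)=1/2$. Here $b_k(N_k)=0$, so (8) holds for the given $N_k$. □

To obtain a countable family, let $P_i$ be the identity for $i\ge4$ and insert the indices $4,\dots,N_k$ after the first entry of $(3,\dots,3)$. Each index $i\ge2$ then occurs, for all large $k$, among the first $i$ positions of a string of weight $1/2$. All strings have length at most $2N_k$. Thus the bounds on positions or lengths in Theorems 3.1, 4.1, 5.1 and 6.1 of [12] cannot be replaced by bounds which tend to infinity with $k$, however slowly.

## 5. The third result

**Theorem 5.1.** *Let $\{\mu_k\}$ be a profile which fails (D) and satisfies*

$$\sum_{k=0}^\infty b_k=\infty,\qquad\lim_{k\to\infty}b_k=0.$$

*Then there exist an admissible family $\{P_1,P_2,P_3\}$ of nonexpansive mappings of $\ell_1$, for which $F=\{0\}$ and $P_1$ is a linear projection of rank one, and weights $\{w_k\}$ satisfying (W), whose profile equals $\mu_k$ for all large $k$, such that some exact orbit is bounded away from $F$ and has no convergent subsequence.*

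**Proof.** We may assume (8). Let $w_k$ give weight $\mu_k(d)$ to the vector $(2,\dots,2,1)$ of length $d$ and weight $1-b_k$ to the vector $(3)$. As before, (W) holds.

Write $x=\sum_{j\ge0}x(j)e_j$, where $\{e_j\}$ is the standard basis of $\ell_1$, and put $P_1(x)=x(0)e_0$. For $z\in\mathbb Re_0$,

$$\|P_1(x)-z\|=\|x-z\|-\|x-P_1(x)\|.$$

So $P_1$ satisfies (2), (3) and (A). We first construct an orbit using two auxiliary mappings, and then perturb them to obtain (A).

*Step 1. The auxiliary orbit.* For $j\ge1$ choose a natural number $K_j$ such that $N_k\ge2^j$ for all $k\ge K_j$, and set $\epsilon_{j-1}=2^{-j}/K_j$. Let $[s]_\epsilon=\max\{-\epsilon,\min\{s,\epsilon\}\}$ and define

$$T_2(x)=x+\sum_{j\ge1}[x(j)]_{2^{-j}}(e_0-e_j),\qquad T_3(x)=x+\sum_{j\ge0}[x(j)]_{\epsilon_j}(e_{j+1}-e_j).$$

The functions $[s]_\epsilon$ and $s-[s]_\epsilon$ are nondecreasing and their sum is $s$. Hence $T_2$ and $T_3$ are nonexpansive. They map nonnegative vectors to nonnegative vectors of the same norm. Put $y_0=e_0$ and

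$$y_{k+1}=(1-b_k)T_3(y_k)+\sum_{d<\infty}\mu_k(d)P_1T_2^{d-1}(y_k). \tag{23}$$

Then $y_k\ge0$ and $\|y_k\|\le1$. With $s_+=\max\{s,0\}$, we have

$$y_{k+1}(0)\le(y_k(0)-\epsilon_0)_++b_k, \tag{24}$$

$$y_{k+1}(j)\le(y_k(j)-\epsilon_j)_++\min\{y_k(j-1),\epsilon_{j-1}\},\qquad j\ge1. \tag{25}$$

A nonnegative sequence satisfying $s_{k+1}\le(s_k-\epsilon)_++o(1)$, where $\epsilon>0$, tends to zero. By (24), (25) and induction on $j$,

$$\lim_{k\to\infty}y_k(j)=0\quad\text{for each } j\ge0. \tag{26}$$

For $j\ge1$, (25) also gives $y_k(j)\le k\epsilon_{j-1}$. Using this for $k<K_j$, and $y_k(j)\le1$ for $k\ge K_j$, we obtain $y_k(j)\le N_k2^{-j}$. Consequently $T_2^n(y_k)=\|y_k\|e_0$ for all $n\ge N_k$. Since the norm is additive on nonnegative vectors, (23) gives $\|y_{k+1}\|\ge(1-b_k(N_k))\|y_k\|$. By (8),

$$\|y_k\|\ge3/4\quad\text{for all } k. \tag{27}$$

*Step 2. The operators.* By (26), the number $\nu_{j,n}$ of integers $k$ with $y_k(j)>1/n$ is finite. Let $\psi_j$ be the odd function given for $s\ge0$ by

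$$\psi_j(s)=\sum_{n=1}^\infty\frac{2^{-2j-n-3}}{1+\nu_{j,n}}\,(s-1/n)_+.$$

It is nondecreasing, $1$-Lipschitz and positive for $s>0$. Moreover,

$$\sum_{k=0}^\infty\sum_{j=0}^\infty2^j\psi_j(y_k(j))\le\sum_{j=0}^\infty2^{-j-3}=1/4. \tag{28}$$

Define

$$P_2(x)=T_2\Bigl(x-\sum_{j\ge1}\psi_j(x(j))e_j\Bigr),\qquad P_3(x)=T_3\Bigl(x-\sum_{j\ge0}\psi_j(x(j))e_j\Bigr).$$

These mappings are nonexpansive, because each function $s-\psi_j(s)$ is $1$-Lipschitz. Every $z\in\mathbb Re_0$ is fixed by $T_2$ and $P_2$, and

$$\|P_2(x)-z\|\le\|x-z\|-\sum_{j\ge1}\psi_j(|x(j)|). \tag{29}$$

Hence $\mathrm{Fix}(P_2)=\mathbb Re_0$. In addition,

$$\|x-P_2(x)\|\le\sum_{j\ge1}\psi_j(|x(j)|)+2\sum_{j\ge1}\min\{|x(j)|,2^{-j}\}. \tag{30}$$

If the sum in (29) tends to zero along a sequence of points, then each coordinate with $j\ge1$ tends to zero. By dominated convergence, so does the right-hand side of (30). This proves (A) for $P_2$.

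The same argument, with $z=0$, $j\ge0$ and the summable sequence $\{\epsilon_j\}$, shows that $\mathrm{Fix}(P_3)=\{0\}$ and that $P_3$ satisfies (A). Thus the family is admissible and $F=\{0\}$.

*Step 3. Comparison of the orbits.* Since $P_2$ and $T_2$ are nonexpansive, for each $n\geq0$,

$$\begin{aligned}\|P_2^n(y_k)-T_2^n(y_k)\|&\le\sum_{i=0}^{n-1}\|P_2T_2^i(y_k)-T_2^{i+1}(y_k)\|\\&\le\sum_{i\ge0}\sum_{j\ge1}\psi_j\bigl((y_k(j)-i2^{-j})_+\bigr)\le\sum_{j\ge1}2^j\psi_j(y_k(j)).\end{aligned}$$

Similarly, $\|P_3(y_k)-T_3(y_k)\|\le\sum_{j\ge0}\psi_j(y_k(j))$. By (23) and (28),

$$\sum_{k=0}^\infty\|P_{w_k}(y_k)-y_{k+1}\|\le1/4.$$

Each $P_{w_k}$ is nonexpansive, so the exact orbit with $x_0=e_0$ satisfies $\|x_k-y_k\|\le1/4$. By (27), $\|x_k\|\ge1/2$ for all $k$. By Lemma 2.3 it has no cluster point. □

Call a profile with $\sum_kb_k=\infty$ *sufficient* for a class of admissible families if, for each family in the class, all orbits converge to points of $F$ whenever the weights satisfy (W) and have this profile for all large $k$. Theorems 3.1, 4.1 and 5.1 give the following criterion.

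**Corollary 5.2.** *Let a profile satisfy $\sum_kb_k=\infty$.*

(i) *It is sufficient for all admissible families in all Banach spaces if and only if (D) holds or $\limsup_kb_k=1$. The same criterion holds in each single space satisfying the assumption of Theorem 4.1.*

(ii) *It is sufficient for all admissible families of nonexpansive mappings in all Banach spaces if and only if (D) holds or $\limsup_kb_k>0$. The same criterion holds in the single space $\ell_1$.*

*Both criteria remain the same if only families of three operators are considered.*

## 6. The fourth result

**Theorem 6.1.** *For a Banach space $X$ the following properties are equivalent:*

(i) *every strongly extreme point of the unit sphere is a CLUR point;*

(ii) *for each admissible family such that $\mathrm{Fix}(P_1)$ lies in a finite-dimensional subspace, and each $\{w_k\}$ satisfying (W), all orbits converge in norm to points of $F$.*

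*If all convex subsets of the unit sphere are finite-dimensional, in particular if $X$ is strictly convex, then the equivalence also holds without the restriction on $\mathrm{Fix}(P_1)$.*

**Proof.** If (i) fails, then (ii) fails by Theorem 4.1. Assume (i), and take an admissible family. Let $u,z\in\mathrm{Fix}(P_1)$ be distinct, $r=\|u-z\|$ and $y=(u-z)/r$. By Theorem 3.1(e) it is enough to show that $y$ is a CLUR point. Put

$$H=\{h\in X:\ \|y+h\|\le1,\ \|y-h\|\le1\}.$$

We first prove the following property.

(P) If $\max\{\|y+h_n\|,\|y-h_n\|\}\to1$, then a subsequence of $\{h_n\}$ converges to some $h\in H$, and $z+r(y+h)/2\in\mathrm{Fix}(P_1)$.

Indeed, the points $p_n=z+r(y+h_n)/2$ satisfy

$$r\le\|P_1(p_n)-z\|+\|P_1(p_n)-u\|\le\|p_n-z\|+\|p_n-u\|\to r.$$

By (2) and (A), $\|p_n-P_1(p_n)\|\to0$. Now (P) follows from (3) and continuity.

Applying (P) to constant sequences, we get $z+r(y+H)/2\subset\mathrm{Fix}(P_1)$. Also, $y+H$ is a convex subset of the unit sphere. Under either dimension assumption, $Y=\mathrm{span}\,H$ is therefore finite-dimensional. The compact convex set $\Phi=(y+Y)\cap B(0,1)$ is the convex hull of its extreme points, so

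$$y=\lambda e+(1-\lambda)e', \tag{31}$$

where $0<\lambda\le1$, $e$ is an extreme point of $\Phi$ and $e'\in\Phi$. Necessarily $\|e\|=1$.

Let $\max\{\|e+h_n\|,\|e-h_n\|\}\to1$. By (31), property (P) applies to every subsequence of $\{\lambda h_n\}$. Hence $\{h_n\}$ is relatively compact and each of its cluster points $h$ lies in $Y$. Then $e\pm h\in\Phi$, so $h=0$. Thus $e$ is strongly extreme, and by (i) it is a CLUR point.

Finally, let unit vectors $v_n$ satisfy $\|y+v_n\|\to2$. By (31),

$$\|y+v_n\|\le\lambda\|e+v_n\|+2(1-\lambda).$$

Hence $\|e+v_n\|\to2$, and $\{v_n\}$ has a convergent subsequence. So $y$ is a CLUR point. □

We do not know whether the restriction on $\mathrm{Fix}(P_1)$ can be removed in every Banach space. It is not needed in the following examples.

**Corollary 6.2.**

(i) *Condition (W) implies convergence of all orbits of all admissible families in finite-dimensional spaces, in locally uniformly convex Banach spaces, in $c_0$ and in $L_1[0,1]$.*

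(ii) *Theorem 4.1 applies to $\ell_1$, $c$, $\ell_\infty$ and $C[0,1]$.*

(iii) *For each infinite-dimensional Banach space and each $\epsilon>0$, Theorem 4.1 applies to some norm $\|\cdot\|'$ with $\|\cdot\|\le\|\cdot\|'\le(1+3\epsilon)\|\cdot\|$.*

**Proof.** (i) In the first two classes every unit vector is a CLUR point. In $c_0$ and $L_1[0,1]$, for every unit vector $y$ there are $h_n$ with $\|y\pm h_n\|\to1$ and with no convergent subsequence. In $c_0$ take the standard basis, and in $L_1[0,1]$ take the products of $y$ with the Rademacher functions. The proof of (P) used only admissibility, so $\mathrm{Fix}(P_1)$ is a singleton in these two spaces. In all four cases Theorem 3.1(e) applies.

(ii) Take $y=e_0$ in $\ell_1$ and the constant $y=1$ in the other spaces. Then $\max\{\|y+h\|,\|y-h\|\}=1+\|h\|$, so $y$ is strongly extreme. Nonnegative unit vectors $v_n$ with disjoint supports satisfy $\|y+v_n\|=2$, so $y$ is not a CLUR point.

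(iii) Choose $e\in X$ and a linear functional $f$ with $\|e\|=\|f\|=f(e)=1$. Put

$$N(x)=(1+\epsilon)|f(x)|+\epsilon\|x-f(x)e\|,\qquad\|x\|'=\max\{\|x\|,N(x)\},\qquad y=e/(1+\epsilon).$$

The required bounds hold and $\|y\|'=1$. Since

$$\max\{N(y+h),N(y-h)\}=1+N(h)\ge1+\epsilon\|h\|,$$

the point $y$ is strongly extreme for $\|\cdot\|'$. Choose $h_n\in\ker f$ with $N(h_n)=1$ and with no convergent subsequence. For a fixed small $s>0$, the vectors $v_n=(1-s)y+sh_n$ satisfy $\|v_n\|\le1$, $N(v_n)=1$ and $N(y+v_n)=2$. Hence $y$ is not a CLUR point for $\|\cdot\|'$. □

## References

[1] R. Aharoni, Y. Censor: *Block-iterative projection methods for parallel computation of solutions to convex feasibility problems*, Linear Algebra Appl. 120 (1989) 165–175.

[2] K. Barshad, Y. Censor: *Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators*, arXiv:2603.14270 (2026).

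[3] R. E. Bruck: *Random products of contractions in metric and Banach spaces*, J. Math. Anal. Appl. 88 (1982) 319–332.

[4] Y. Censor, T. Elfving, G. T. Herman: *Averaging strings of sequential iterations for convex feasibility problems*, in: *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, D. Butnariu et al. (eds.), North-Holland, Amsterdam (2001) 101–113.

[5] P. L. Combettes: *Hilbertian convex feasibility problem: convergence of projection methods*, Appl. Math. Optim. 35 (1997) 311–330.

[6] L. Elsner, I. Koltracht, M. Neumann: *Convergence of sequential and asynchronous nonlinear paracontractions*, Numer. Math. 62 (1992) 305–319.

[7] H. S. Hundal: *An alternating projection that does not converge in norm*, Nonlinear Anal. 57 (2004) 35–61.

[8] T. Y. Kong, H. Pajoohesh, G. T. Herman: *String-averaging algorithms for convex feasibility with infinitely many sets*, Inverse Problems 35 (2019), art. no. 045011.

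[9] K. Kunen, H. Rosenthal: *Martingale proofs of some geometrical results in Banach space theory*, Pacific J. Math. 100 (1982) 153–175.

[10] B. B. Panda, O. P. Kapoor: *A generalization of local uniform convexity of the norm*, J. Math. Anal. Appl. 52 (1975) 300–308.

[11] R. Szwarc: *Convergence of weighted averages of relaxed projections*, arXiv:0709.2245 (2007).

[12] A. J. Zaslavski: *Convergence of the string-averaging algorithm for common fixed point problems with a countable family of operators*, J. Convex Analysis 32 (2025) 1065–1082.
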